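\documentclass[final,twocolumn,times,5p]{elsarticle}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\kl}{\mathrm{KL}}
\newcommand{\reg}{\mathrm{Reg}}

\begin{document}

\begin{frontmatter}

\title{A Note on a Short Proof of the Tight Lower Bound for Capacitated MNL-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and elementary proof of the $\Omega(\min\{\sqrt{NT},T\})$ regret
lower bound of Chen and Wang for the multinomial logit (MNL) bandit with $N$ items,
horizon $T$ and capacity $K\leq N/4$. The preferred items are drawn independently
\emph{with replacement}, and repeated draws add up. The theorem then reduces to the
probability of a single event, and no counting of subsets is needed. The same proof
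covers every $K<N$, and gives the same rate whenever $K/N$ is bounded away from one.
\end{abstract}

\begin{keyword}
dynamic assortment selection \sep MNL-bandit \sep minimax regret \sep change of measure
\end{keyword}

\end{frontmatter}

\section{Introduction}

In the capacitated MNL-bandit problem a retailer sells $N$ items to $T$ successive
customers. Item $i$ has a known revenue $r_i\in(0,1]$ and an unknown preference weight
$v_i>0$. Leaving without a purchase is option $0$, which has weight $v_0=1$ and earns
nothing. At epoch $t$ a policy $\pi$ uses the past observations, and possibly
randomization, to choose an assortment $S_t\subseteq[N]$ with $|S_t|\leq K$. It then
sees the customer's choice $i_t\sim p_v(\cdot|S_t)$, where
$$
p_v(j|S) := \frac{v_j}{1+\sum_{i\in S}v_i},\qquad j\in S\cup\{0\}.
$$
Let $R_v(S):=\sum_{i\in S}r_i\,p_v(i|S)$ be the expected revenue of $S$, and let
$S_v^*$ maximize it subject to $|S|\leq K$. The worst-case regret of $\pi$ is
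$$
\reg_\pi(N,T,K) := \sup_{v,r}\,
\mathbb E\sum_{t=1}^T\big(R_v(S_v^*)-R_v(S_t)\big).
$$

For weights $v_i\leq 1$, Agrawal et al.~\cite{agrawal} gave a policy whose regret is
$O(\sqrt{NT})$ up to logarithmic factors, and proved a lower bound of
$\Omega(\sqrt{NT/K})$. Chen and Wang~\cite{chenwang} removed the dependence on $K$:
they showed that $\reg_\pi(N,T,K)\geq 10^{-3}\min\{\sqrt{NT},T\}$ whenever $K\leq N/4$.
Their bound has since been extended to arbitrary fixed revenues~\cite{peeters}, and
their method to models with position effects~\cite{position}.

This note gives a simpler proof of their theorem, in the following stronger form.

\begin{theorem}\label{thm:main}
Let $1\leq K<N$ and $T\geq 1$. Every policy $\pi$ satisfies
\begin{equation}\label{eq:main}
\reg_\pi(N,T,K)\geq \frac{N-K}{20N}\,\min\big\{\sqrt{(N-K)T},\,T\big\}.
\end{equation}
In particular, if $K\leq N/4$ then
\begin{equation}\label{eq:cw}
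\reg_\pi(N,T,K)\geq 0.03\,\min\big\{\sqrt{NT},\,T\big\}.
\end{equation}
\end{theorem}

\begin{remark}
The instances in the proof have $r_i=1$ and $v_i\leq 1$ for all $i$, so they belong to
the class covered by the upper bound of~\cite{agrawal}.
\end{remark}

The closest earlier argument is that of~\cite{chenwang}, which builds on the classical
lower bound for multi-armed bandits~\cite{auer,bubeck}. We take from~\cite{chenwang}
the unit revenues, the weights of order $1/K$, the one-stage regret estimate (our
Lemma~\ref{lem:regret} is a variant of theirs), and the idea of comparing an instance
with one from which a single preferred item has been removed. Independent choices of
good items also appear in lower bounds for combinatorial bandits and
ranking~\cite{audibert,toprank}, where one item is chosen from each of several
disjoint blocks. Averaging over the prior before applying an information inequality
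is a known device as well; see~\cite{fano}.

What we change is the prior. In~\cite{chenwang} the preferred items form a uniform
$K$-subset, so they are dependent. The proof there pads the assortments to size $K$,
double counts subsets of sizes $K$ and $K-1$, applies Pinsker's inequality to each
neighboring pair, and recombines the results by the inequalities of H\"older and
Jensen. A prior with disjoint blocks restores independence, but one must then account
for policies that spend their capacity unevenly across the blocks. We instead let each
of $K$ independent draws range over \emph{all} the items, and add up the effects of
repeated draws. A removed draw is then exactly uniform and independent of everything
the policy sees, and none of the steps above is needed. The only analytic facts we use
are $\log(1+x)\leq x$ for $x>-1$ and $\log(1+x)\geq x-x^2/2$ for $x\geq 0$.

Chen and Wang conjectured that their rate persists when $K/N\to\gamma<1/2$, and asked
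what happens for $\gamma\geq 1/2$. By Eq.~(\ref{eq:main}) it persists for every
$\gamma<1$. We do not claim that Eq.~(\ref{eq:main}) is sharp when $K/N\to 1$.

\section{Roadmap of the proof}

Fix a policy $\pi$ and set $r_1=\cdots=r_N=1$. Let $\epsilon\in(0,1]$, to be chosen at
the end, and put $\delta:=\epsilon/(2K)$. Draw $a_1,\dots,a_K$ independently and
uniformly from $[N]$, and define for $i\in[N]$
\begin{equation}\label{eq:weights}
\begin{aligned}
v_i &:= \frac{1}{2K}+\delta\cdot\#\{1\leq k\leq K: a_k=i\},\\
u_i &:= \frac{1}{2K}+\delta\cdot\#\{2\leq k\leq K: a_k=i\},
\end{aligned}
\end{equation}
with $u_0=v_0=1$. All these weights lie in $[1/(2K),1]$. The vector $v$ is the hard
instance, and $u$ is the same instance with the first draw ignored.

Let $P$ be the joint law of the draws $a=(a_1,\dots,a_K)$ and the history
$h_T=(S_1,i_1,\dots,S_T,i_T)$ when the customers choose according to $v$. Explicitly,
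\begin{equation}\label{eq:law}
P(a,h_T)=N^{-K}\prod_{t=1}^T\pi(S_t|h_{t-1})\,p_v(i_t|S_t),
\end{equation}
where $\pi(S|h_{t-1})$ is the probability that the policy offers $S$ after the history
$h_{t-1}$. Let $Q$ be given by the same formula with $u$ in place of $v$. The two laws
have the same finite support, on which we define
$\kl(Q\|P):=\mathbb E_Q\log(Q/P)$. Logarithms are natural.

The proof follows the event $\{a_1\notin S_t\}$ that the policy misses the first draw.
By symmetry, its probability under $P$ controls the regret at epoch $t$
(Section~\ref{sec:symmetry}). Under $Q$ its probability is at least $1-K/N$, and a
comparable bound holds under $P$ if $\kl(Q\|P)$ is small (Section~\ref{sec:change}).
Finally $\kl(Q\|P)\leq\epsilon^2T/(4N)$ (Section~\ref{sec:kl}), which determines the
choice of $\epsilon$.

\section{Proof of Theorem~\ref{thm:main}}

\subsection{The symmetry argument}\label{sec:symmetry}

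We begin with the cost of missing some of the draws.

\begin{lemma}\label{lem:regret}
If $|S|\leq K$ and $m:=\#\{k\in[K]:a_k\notin S\}$, then
$$
R_v(S_v^*)-R_v(S)\geq\frac{\epsilon m}{8K}.
$$
\end{lemma}
\begin{proof}
An assortment of total weight $w$ earns $w/(1+w)$. Any set of $K$ items that contains
all the draws has weight $w^*=1/2+\delta K\leq 1$, while $S$ has weight
$w\leq w^*-\delta m$. Hence
$$
R_v(S_v^*)-R_v(S)\geq\frac{w^*-w}{(1+w^*)(1+w)}\geq\frac{\delta m}{4},
$$
and $\delta m/4=\epsilon m/(8K)$.
\end{proof}

Permuting the draws leaves $v$ unchanged, and therefore leaves Eq.~(\ref{eq:law})
unchanged. So $P[a_k\notin S_t]$ is the same for all $k$. The worst-case regret is at
least the regret averaged over the draws, and Lemma~\ref{lem:regret} gives
\begin{equation}\label{eq:regret}
\reg_\pi(N,T,K)\geq\frac{\epsilon}{8}\sum_{t=1}^T P[a_1\notin S_t].
\end{equation}

\subsection{Change of measure}\label{sec:change}

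The formula for $Q(a,h_T)$ does not involve $a_1$. Under $Q$, the draw $a_1$ is thus
uniform on $[N]$ and independent of the history, so
\begin{equation}\label{eq:blind}
Q[a_1\in S_t]=\frac{\mathbb E_Q|S_t|}{N}\leq\frac KN.
\end{equation}

To pass from $Q$ to $P$, let $A$ be any event and put $X:=(1+\mathbb I[A])\cdot P/Q$.
Taking $Q$-expectations in $X-1\geq\log X$ yields
\begin{equation}\label{eq:change}
P[A]\geq Q[A]\log 2-\kl(Q\|P).
\end{equation}
(This is a weak form of the Donsker--Varadhan variational inequality;
see~\cite[Chapter~4]{blm}.)

\subsection{KL-divergence of a single draw}\label{sec:kl}

The first draw affects a customer only when it is offered, so Eq.~(\ref{eq:blind})
also controls the divergence.

\begin{lemma}\label{lem:kl}
$\kl(Q\|P)\leq\epsilon^2T/(4N)$.
\end{lemma}
\begin{proof}
The prior and the policy cancel in the ratio $Q/P$, so
$$
\log\frac QP=\sum_{t=1}^T\ell_t,\qquad
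\ell_t:=\log\frac{p_u(i_t|S_t)}{p_v(i_t|S_t)}.
$$
Condition on $a$, $h_{t-1}$ and $S_t$. If $a_1\notin S_t$, then $\ell_t=0$. Otherwise
write $b:=u_{a_1}\geq 1/(2K)$ and $Z:=1+\sum_{i\in S_t}u_i\geq 1$. Passing from $u$ to
$v$ adds $\delta$ to both $b$ and $Z$, so
$$
\ell_t=\log\Big(1+\frac\delta Z\Big)-\mathbb I[i_t=a_1]\log\Big(1+\frac\delta b\Big).
$$
Under $Q$ the choice $i_t=a_1$ has conditional probability $b/Z$. Since
$x-x^2/2\leq\log(1+x)\leq x$ for $x\geq 0$, the conditional mean of $\ell_t$ is at most
$$
\frac\delta Z-\frac bZ\Big(\frac\delta b-\frac{\delta^2}{2b^2}\Big)
=\frac{\delta^2}{2bZ}\leq K\delta^2=\frac{\epsilon^2}{4K}.
$$
By Eq.~(\ref{eq:blind}), $\mathbb E_Q\ell_t\leq (K/N)\cdot\epsilon^2/(4K)$. Summing
over $t$ proves the lemma.
\end{proof}

\subsection{Combining the bounds}

Choose $\epsilon:=\min\{\sqrt{(N-K)/T},\,1\}$, so that $\kl(Q\|P)\leq(N-K)/(4N)$ by
Lemma~\ref{lem:kl}. Eqs.~(\ref{eq:blind}) and~(\ref{eq:change}) give, for every $t$,
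\begin{equation}\label{eq:miss}
P[a_1\notin S_t]\geq\Big(\log 2-\frac14\Big)\frac{N-K}{N}\geq\frac25\cdot\frac{N-K}{N}.
\end{equation}
By Eq.~(\ref{eq:regret}) the regret is at least $\epsilon T(N-K)/(20N)$, which is
Eq.~(\ref{eq:main}). For $K\leq N/4$, Eq.~(\ref{eq:cw}) follows because
$(3/4)^{3/2}/20>0.03$. \qed

\begin{remark}
The instances of~\cite{chenwang} use only two values for the item weights. The theorem
does not require this, but it can be arranged. Cap both counts in
Eq.~(\ref{eq:weights}) at one. Eqs.~(\ref{eq:blind})--(\ref{eq:miss}) and
Lemma~\ref{lem:kl} still hold, the only new case being that $u=v$ when $a_1$ equals
another draw. Lemma~\ref{lem:regret} holds with
$m=|\{a_1,\dots,a_K\}\setminus S|$, by the same proof with
$w^*=1/2+\delta|\{a_1,\dots,a_K\}|$. This $m$ is at least the number of draws that lie
outside $S$ and equal no other draw. As $a_1$ equals another draw with probability less
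than $K/N$, each summand in Eq.~(\ref{eq:regret}) loses at most $K/N$. For $K\leq N/4$
the regret is therefore at least
$(\epsilon T/8)(3/10-1/4)\geq 0.005\min\{\sqrt{NT},T\}$.
\end{remark}

\end{document}
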